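\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf On the complexity of privately learning halfspaces\\ with an ERM oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neel, Roth and Wu asked whether every class that can be learned under differential privacy can be so learned in polynomial time, given an oracle for non-private empirical risk minimization (ERM). We answer this question positively for halfspaces. Earlier reductions for this class need either public data or a sample size polynomial in the magnitude of the weights, which is exponential in the dimension already on the Boolean cube. We give an $\varepsilon$-differentially private, proper and agnostic learner for all halfspaces over $\{0,\dots,X\}^d$ and all distributions. It runs in time polynomial in $d$ and $\log X$ and only calls an unweighted ERM oracle for halfspaces of the same dimension. It reaches excess error $\alpha$ from $\widetilde O\big(d^3\log(2X)/(\varepsilon\alpha)+d/(\varepsilon\alpha^2)\big)$ examples. For constant $\varepsilon$ and $\alpha$, this is within a factor $\widetilde O(d)$ of the lower bound for learners with unlimited time. The main step shows that the oracle can sample from Gibbs distributions on the vertices of a hyperplane arrangement, because hash constraints on the vertices can be written as training examples without raising the dimension.
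\end{abstract}

\section{Introduction}
\label{sec:intro}

A differentially private learner outputs a classifier whose distribution barely depends on any single example~\cite{DMNS06}. For halfspaces over the grid $\{0,\dots,X\}^d$ and pure privacy, the statistical cost of this requirement is well understood. The exponential mechanism~\cite{MT07} draws a classifier with a probability that decays exponentially with its number of errors. At constant accuracy and privacy, it learns from $O(d^2\log(2dX))$ examples~\cite{KLNRS11}, while $\Omega(d^2\log (2X))$ are necessary~\cite{FX15}. Fewer examples suffice under approximate privacy~\cite{BMNS19,KMST20}, but none of these learners runs in time polynomial in $d$.

Polynomial-time private learners are known for separable data~\cite{KMMST25}, for a large margin~\cite{NUZ20} and under distributional assumptions~\cite{RSS26}. Without such conditions, finding a halfspace of nearly minimal error is NP-hard even if privacy is ignored~\cite{JP78,GR09}. The relevant question is then whether privacy adds any difficulty. Neel, Roth and Wu~\cite{NRW19} formalized it by giving the learner an oracle for empirical risk minimization (ERM) over the class. They left open whether everything that can be learned privately can be learned privately in polynomial time with this oracle, and gave a barrier to generic reductions that minimize a perturbed empirical risk.

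For halfspaces, the known answers are partial. The error bound of~\cite{NRW19} is polynomial in the size of a separator set, i.e., a set of points on which any two classifiers of the class differ. The objective perturbation method of~\cite{NRVW20} handles integer weights bounded by $W$, with approximate privacy and an error bound polynomial in $W$. Both are suited to small weights. However, there are at least $2^{d(d-1)/2}$ halfspaces over $\{0,1\}^d$~\cite{Muroga71}, whereas $k$ points of $\R^d$ have at most $2k^d$ linear classifications. Thus, to cover all halfspaces, both $W$ and the separator set must have size $2^{\Omega(d)}$, even if this set may leave the cube. The algorithms of~\cite{BBDSW24} avoid such restrictions, but need public unlabeled data whose distribution is close to that of the private data.

Note that the dimension in which the oracle works is essential. If it could grow polynomially with all the parameters, the oracle would solve arbitrary NP problems, and the exponential mechanism would follow from the uniform generation of NP witnesses~\cite{JVV86,BGP00}. In dimension $d$, a query with $k$ points distinguishes only $2^{O(d\log k)}$ classifiers, a vanishing fraction of those from which the mechanism must choose. To our knowledge, no private agnostic learner of halfspaces was known to run in time polynomial in $d$ and $\log X$ with this oracle, even for $X=1$, with approximate privacy or with improper hypotheses.

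\paragraph*{Contribution}
We give such a learner, which is moreover proper and purely private. The problem is stated in Sect.~\ref{sec:problem}. In Sect.~\ref{sec:sampling}, we show that the oracle can sample from Gibbs distributions on the vertices of an arrangement. For weights bounded by $W$, this implements the exponential mechanism in time polynomial in $W$, so that the error becomes logarithmic instead of polynomial in $W$. In Sect.~\ref{sec:learner}, we remove the bound on the weights by applying the sampler to an arrangement built from the private data. The remaining gaps are discussed in Sect.~\ref{sec:conclusions}.

\paragraph*{Notations}
We set $D=d+1$, write $\bar x=[x^T,1]^T\in\R^D$ and let $\sign(0)=1$. The size of a rational object is its number of bits. Two probability laws are \emph{within a factor} $C$ if each is at most $C$ times the other on every event. We often use that, if the ratio of two weight functions lies in $[a,b]$, the laws obtained by normalizing them are within a factor $b/a$.

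\section{Problem formulation}
\label{sec:problem}

Let $d,X\geq1$ be integers, $\X=\{0,\dots,X\}^d$, and $\HH$ be the class of halfspaces $x\mapsto\sign(w^T\bar x)$, $w\in\R^D$. We write $\err(h)$ for the probability that $h(x)\neq y$ under a distribution on $\X\times\{\pm1\}$, and $\err_S(h)$ for the frequency of this event in a data set $S$. Two data sets are \emph{neighbors} if they differ in one position. An algorithm is \emph{$\varepsilon$-private} if its output laws on any two neighbors are within a factor $e^\varepsilon$.

An \emph{oracle algorithm} can draw uniform integers from given ranges and call a solver for the following problem, at a cost equal to the size of the query.

\begin{problem}[ERM]\label{pb:erm}
Given a list of examples in $\Q^d\times\{\pm1\}$, find $h\in\HH$ that misclassifies the smallest number of them.
\end{problem}

The solver may break ties arbitrarily, and we only use the labels that its answer gives to the queried points. These points need not belong to $\X$, but always have dimension $d$. Our goal is to solve the next problem with an oracle algorithm.

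\begin{problem}[Private agnostic learning]\label{pb:learn}
Given rationals $\varepsilon,\alpha,\delta\in(0,1)$ and $N$ examples in $\X\times\{\pm1\}$, output $h\in\HH$ in an $\varepsilon$-private manner such that, if the examples are drawn independently from any distribution, then $\err(h)\leq\min_{h'\in\HH}\err(h')+\alpha$ with probability at least $1-\delta$.
\end{problem}

Our samplers are not exact. The following definition describes their error, and a standard mixing argument restores pure privacy.

\begin{definition}[Approximation of a law]
A law is a \emph{$(\xi,\zeta)$-approximation} of $\pi$ if it is at total variation distance at most $\zeta$ from a law that is within a factor $e^\xi$ of $\pi$.
\end{definition}

\begin{lemma}\label{lem:mix}
Let $A$ and $A'$ have outputs in a set of $M$ elements. Assume that $A'$ is $\kappa$-private and that the laws of $A(S)$ and $A'(S)$ are at total variation distance at most $\zeta$ for all $S$. Then, replacing the output of $A$ by a uniform element with probability $\tau$ yields a $(\kappa+2\zeta M/\tau)$-private algorithm.
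\end{lemma}
\begin{proof}
Apply the replacement to both algorithms. The second remains $\kappa$-private. The two probabilities of any output are at least $\tau/M$ and differ by at most $\zeta$, so the two laws are within a factor $1+\zeta M/\tau$.
\end{proof}

We also need two classical facts on linear systems~\cite{Schrijver86}. Throughout, $\Delta=(DX)^D$.

\begin{lemma}\label{lem:lp}
Consider a finite system of rational inequalities $a_j^Tw\geq z_j$.
\begin{itemize}
\item[(a)] One can compute in polynomial time $\gamma\in(0,1)$ such that every subsystem that is feasible with right-hand sides $z_j-\gamma$ is feasible.
\item[(b)] If all $a_j$ lie in $\{-X,\dots,X\}^D$, the minors of the matrix of the system are at most $\Delta$ in absolute value and, if the system is feasible, it has a solution with $\|w\|_\infty\leq\Delta\max_j|z_j|$.
\end{itemize}
\end{lemma}
\begin{proof}
By Farkas' lemma, an infeasible subsystem has multipliers $\lambda_j\geq0$ of polynomial size with $\sum\lambda_ja_j=0$ and $\sum\lambda_jz_j=1$. They still prove infeasibility if $\gamma\sum\lambda_j<1$, which gives (a). For (b), expand the determinants and apply Cramer's rule to the equations of a minimal face.
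\end{proof}

\section{Sampling with an ERM oracle}
\label{sec:sampling}

An \emph{arrangement} is a list $f_1,\dots,f_n$ of nonconstant rational affine functions on $\R^D$. It is \emph{simple} if, at every point, the functions that vanish have linearly independent gradients. A \emph{vertex} of a simple arrangement is a point $v$ such that $I(v)=\{i: f_i(v)=0\}$ has $D$ elements. Given further rational affine functions $g_1,\dots,g_J$, the \emph{cost} of $v$ is
$$
	c(v)=|\{j : g_j(v)<0\}| .
$$

\begin{theorem}\label{thm:sampling}
Given a simple arrangement with at least one vertex, the functions $g_j$, a rational $\beta\in(0,1)$ and $\xi,\zeta\in(0,1]$, an oracle algorithm draws a vertex from a $(\xi,\zeta)$-approximation of the law proportional to $\beta^{c(v)}$. It runs in time polynomial in the input size, $1/\xi$ and $\log(1/\zeta)$.
\end{theorem}

The proof follows the principle of sampling by optimization under random hash constraints~\cite{BGP00,EGSS13}. The difficulty is to express these constraints in Problem~\ref{pb:erm} without new coordinates. As in the exact algorithms that enumerate linear classifications from the hyperplanes spanned by data points~\cite{JP78,Lauer15}, we identify a candidate with a small set of indexes, here $I(v)$. We hash this set rather than the coordinates of $v$. This leads to a subset-sum equation, a kind of constraint that was written with data points in~\cite{Lauer15} to prove a hardness result. Our encoding rests on the observation that a single hyperplane can test whether two given indexes both belong to $I(v)$.

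\subsection{From classification to linear systems}

We start with a form of the known link between Problem~\ref{pb:erm} and maximum feasible subsystems~\cite{AK95} that keeps track of the dimension.

\begin{proposition}\label{prop:maxfs}
Given rational linear equations and non-strict inequalities in $D$ unknowns, with positive integer weights written in unary, an oracle algorithm finds in polynomial time a point that maximizes the total weight of the satisfied ones.
\end{proposition}
\begin{proof}
Weights are implemented by repetition. An equation is replaced by two opposite inequalities, of which two hold if the equation does and one otherwise. So consider $k$ inequalities $a_j^Tw\geq z_j$, scaled to have integer coefficients. Unless all $a_j$ vanish, which is trivial, some optimal point lies on a hyperplane $a_j^Tw=z_j$ with $a_j\neq0$. By trying each of them and eliminating one unknown, we can assume that $w\in\R^d$.

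Scale to integers again and take $\gamma$ from Lemma~\ref{lem:lp}(a), so that $z_j-\gamma\neq0$. Call the oracle on the examples
$$
	\left(\frac{a_j}{z_j-\gamma},\ \sign(z_j-\gamma)\right),\quad j=1,\dots,k,
$$
and $k+1$ copies of $(0,-1)$. The answer labels the origin negatively. The halfspaces that do so are exactly the maps $x\mapsto\sign(w^Tx-1)$, $w\in\R^d$. Such a map is correct on the $j$th example if $a_j^Tw>z_j-\gamma$, and only if $a_j^Tw\geq z_j-\gamma$. Hence, the correctly classified examples form a feasible subsystem, and no feasible subsystem is larger. Linear programming provides a solution of this subsystem.
\end{proof}

\subsection{Imposing hash constraints}

The next two propositions are in the setting of Theorem~\ref{thm:sampling}. Since vertices have polynomial size, we can compute $\Gamma\geq1$ of polynomial size such that all nonzero values of $|f_i|$ and $|g_j|$ at vertices lie in $[1/\Gamma,\Gamma]$.

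\begin{proposition}\label{prop:subsetsum}
Given integer vectors $s_1,\dots,s_n,u$ written in unary, an oracle algorithm finds in polynomial time a vertex of minimal cost among those with $\sum_{i\in I(v)}s_i=u$, or reports that there is none.
\end{proposition}
\begin{proof}
Since $0\leq c(v)\leq J$, it suffices to minimize over all vertices
\begin{equation}\label{eq:quadratic}
	c(v)+(J+1)\Big\|\sum_{i\in I(v)}s_i-u\Big\|_2^2
	= c(v)+\sum_{i,j\in I(v),\ i\leq j}\omega_{ij}+(J+1)\|u\|_2^2 ,
\end{equation}
where $\omega_{ii}=(J+1)(\|s_i\|_2^2-2s_i^Tu)$ and $\omega_{ij}=2(J+1)s_i^Ts_j$ for $i<j$. By the choice of $\Gamma$, at every vertex,
\begin{equation}\label{eq:pair}
	f_i(v)+2\Gamma^2f_j(v)=0\quad\Longleftrightarrow\quad i\in I(v)\mbox{ and }j\in I(v).
\end{equation}
Let $\Omega=1+\max|\omega_{ij}|$ and apply Proposition~\ref{prop:maxfs} to
\begin{itemize}
\item the inequalities $g_j\geq0$, with weight $1$;
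\item the equations $f_i+2\Gamma^2f_j=0$, $i\leq j$, with weight $\Omega-\omega_{ij}$;
\item the equations $f_i=0$, each with a weight equal to one plus the sum of all the weights above.
\end{itemize}
All weights are polynomially bounded. By simplicity, at most $D$ equations of the last group hold at any point, so the optimum is a vertex. By~\eqref{eq:pair}, the weight that a vertex collects in the first two groups is
$$
	J-c(v)+\frac{D(D+1)}{2}\,\Omega-\sum_{i,j\in I(v),\ i\leq j}\omega_{ij}.
$$
Thus, the optimum minimizes~\eqref{eq:quadratic}.
\end{proof}

Pairwise independent hashing requires sums modulo a prime, and thus carries. We store these in tiny displacements of the vertex.

\begin{proposition}\label{prop:modular}
Given a prime $p$ written in unary, $k\in\{1,\dots,D\}$ and $r_1,\dots,r_n,u\in\{0,\dots,p-1\}^k$, an oracle algorithm finds in polynomial time a vertex of minimal cost among those with $\sum_{i\in I(v)}r_i\equiv u\pmod p$, or reports that there is none.
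\end{proposition}
\begin{proof}
Replace each $f_i$ by $kD$ parallel copies $f_i-a\gamma'$, $a=1,\dots,kD$, and label them by the pairs $(l,j)\in\{1,\dots,k\}\times\{0,\dots,D-1\}$. Two copies of the same function have no common zero. By Lemma~\ref{lem:lp}(a) applied to the inequalities $\pm f_i\geq0$, for a small enough $\gamma'>0$ of polynomial size, copies of distinct functions have a common zero only if the functions themselves do. Hence, the new arrangement is simple, and each of its vertices $v'$ corresponds to a vertex $v$ and a label for every $i\in I(v)$. Conversely, all such choices occur, because the gradients indexed by $I(v)$ are independent.

By Cramer's rule, we can decrease $\gamma'$, keeping a polynomial size, so that all the functions $g_j$ vary by less than $1/(2\Gamma)$ between any such $v$ and $v'$. After adding $1/(2\Gamma)$ to each $g_j$, the cost of $v'$ equals the original cost of $v$.

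Give the vector $r_i-pje_l$ to the copy of $f_i$ with label $(l,j)$, where $e_l$ is the $l$th basis vector. If the vectors of the copies vanishing at $v'$ sum to $u$, then $v$ satisfies the congruence. Conversely, if $v$ satisfies it, then
$$
	\sum_{i\in I(v)}r_i-u=p\,(j_1,\dots,j_k)\quad\mbox{with } 0\leq j_l\leq D-1 .
$$
We obtain the sum $u$ by choosing the label $(l,j_l)$ for the $l$th element of $I(v)$, $l\leq k$, and $(1,0)$ for the other elements. The result follows from Proposition~\ref{prop:subsetsum} applied to the new arrangement.
\end{proof}

\subsection{The sampler}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Let $Z=\sum_v\beta^{c(v)}$, so that $\beta^J\leq Z\leq n^D$. Set $s=\xi/4$ and let $p$ be the smallest prime with $p\geq n/s$. Draw $r_1,\dots,r_n$ independently and uniformly in $\{0,\dots,p-1\}^D$. Let $H(v)\in\{0,\dots,p^D-1\}$ be the integer whose digits in base $p$, starting from the most significant, are the entries of $\sum_{i\in I(v)}r_i \bmod p$. Each $H(v)$ is uniform. These values are pairwise independent, because $I(v)\setminus I(v')\neq\emptyset$ for distinct vertices.

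A \emph{trial} of rational intensity $\lambda>0$ draws fresh vectors $r_i$ and a uniform $U\in[0,1)$. We say that $v$ \emph{survives} if
$$
	H(v)+U<\lambda p^D\beta^{c(v)} .
$$
Only the position of $U$ among the multiples of the inverse of a common denominator of the $J+1$ possible right-hand sides matters, so $U$ can be drawn as an integer of polynomial size.

A survivor can be found in polynomial time whenever there is one. Indeed, for each $j\in\{0,\dots,J\}$, the condition $H(v)<\lambda p^D\beta^j-U$ is a union of at most $Dp$ conditions, each of which prescribes the first $k$ digits of $H(v)$ for some $k\geq1$. Apply Proposition~\ref{prop:modular} to all of them. If a vertex of cost $j$ survives, one of the calls made for $j$ returns a vertex of cost at most $j$, which also survives.

Assume that $\lambda Z\leq s$. Since $H(v)+U$ is uniform in $[0,p^D)$, $v$ survives with probability $\lambda\beta^{c(v)}$. Given $U$ and $H(v)$, another vertex $v'$ survives with probability at most $\lambda\beta^{c(v')}+p^{-D}$, and the sum of these bounds is at most $\lambda Z+(n/p)^D\leq2s$. Therefore, however a survivor is selected,
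\begin{equation}\label{eq:trial}
	(1-2s)\lambda\beta^{c(v)}\leq\Pr(\mbox{the trial returns }v)\leq\lambda\beta^{c(v)} .
\end{equation}

The algorithm goes through the intensities $\lambda=2^lsn^{-D}$, $l=0,\dots,\lceil\log_2(n^D\beta^{-J})\rceil$, and runs $\lceil(4/s)\ln(2/\zeta)\rceil$ trials at each of them. It outputs the first survivor found, or an arbitrary vertex if there is none. Let $\lambda^*$ be the last intensity with $\lambda^*Z\leq s$. Then $\lambda^*Z>s/2$, and by~\eqref{eq:trial} a trial of intensity $\lambda^*$ succeeds with probability at least $s/4$. So the event $F$ that a survivor is found at an intensity at most $\lambda^*$ has probability at least $1-\zeta$.

Multiply~\eqref{eq:trial} by the probability of reaching the trial and sum over the trials of intensity at most $\lambda^*$. This shows that the probability of $F$ occurring with output $v$ lies between $(1-2s)A\beta^{c(v)}$ and $A\beta^{c(v)}$, for some $A$ independent of $v$. Conditionally on $F$, the output law is thus within a factor $(1-2s)^{-1}\leq e^\xi$ of the target.
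\end{proof}

For the halfspaces with bounded weights considered in~\cite{NRW19,NRVW20}, Theorem~\ref{thm:sampling} recovers the guarantee of the exponential mechanism.

\begin{corollary}\label{cor:bounded}
Given $N$ examples in $\X\times\{\pm1\}$ and an integer $W\geq 1$, an $\varepsilon$-private oracle algorithm outputs $w\in\{-W,\dots,W\}^D$ whose number of errors exceeds that of the best such vector by
$$
	O\left(\frac{d\log(2W)+\log(1/\delta)}{\varepsilon}\right)
$$
with probability at least $1-\delta$. It runs in time polynomial in $N$, $d$, $W$, $\log X$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{corollary}
\begin{proof}
The functions $w_j-a$, with $j\leq D$ and $a\in\{-W,\dots,W\}$, form a simple arrangement whose vertices are the $M=(2W+1)^D$ candidates. The cost counts the errors if we take $g_i(w)=w^T\bar x_i$ for $y_i=1$ and $g_i(w)=-w^T\bar x_i-1$ for $y_i=-1$. For $\beta=(1+\varepsilon/4)^{-1}$, the target laws of two neighbors are within a factor $e^{\varepsilon/2}$. Theorem~\ref{thm:sampling} with $\xi=\varepsilon/8$ and $\zeta=\varepsilon\delta/(32M)$, followed by Lemma~\ref{lem:mix} with $\tau=\delta/4$, gives $\varepsilon$-privacy. An excess of more than $k$ errors has probability at most $e^\xi M\beta^k+\zeta+\delta/4$.
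\end{proof}

\section{Polynomial complexity in the dimension and the precision}
\label{sec:learner}

The main result covers all halfspaces.

\begin{theorem}\label{thm:main}
An oracle algorithm solves Problem~\ref{pb:learn} with
$$
	N=O\left(\frac{d^3}{\varepsilon\alpha}\log\frac{2dX}{\alpha\delta}+\frac{d+\log(1/\delta)}{\varepsilon\alpha^2}\right)
$$
examples, in time polynomial in $d$, $\log X$, $1/\varepsilon$, $1/\alpha$ and $\log(1/\delta)$.
\end{theorem}

We first build a learner that uses $m$ examples and is $\kappa$-private for an absolute constant $\kappa$. It has two steps. The first one replaces the labels by a random linear classification with few errors, which is never released. This relabeling is due to Beimel, Nissim and Stemmer~\cite{BNS15}, see also~\cite{ABMS20}. There, it requires a list of all the classifications of the sample, which Theorem~\ref{thm:sampling} allows us to avoid. The second step privately solves the resulting feasible system. It uses the convexified error count of Kaplan et al.~\cite{KMST20} and implements the exponential mechanism by sampling from convex level sets, as in~\cite{HKMN23}.

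The parameters are
$$
	G=\lceil24/\alpha\rceil,\quad R=(G+1)\Delta,\quad \rho=\frac1{2DX},\quad \beta=1-\frac1D,\quad \eta=\frac1{2\Delta+1},
$$
$$
	\Lambda=\rho\Z^D\cap[-R-\rho,R+\rho]^D,\quad M=|\Lambda|=\left(\frac{2R}{\rho}+3\right)^D,\quad \zeta=\frac{\delta}{18M}.
$$
Since $D\geq2$, we have $\beta\geq1/2$ and $1/4\leq\beta^D\leq1/e$. Let $L$ be the least integer $L\geq m$ such that
\begin{equation}\label{eq:L}
	(m+DL+1)^D\beta^{L-m}\leq\zeta ,
\end{equation}
and let $n=m+DL$. Both are bounded by a polynomial in $m$, $D$ and $\log(1/\zeta)$.

\subsection{Relabeling the data}

Points of $\X$ are usually far from general position, and privacy must hold for all data sets. We therefore give each example its own threshold. Draw $t_1,\dots,t_m$ independently and uniformly in $\{1,\dots,G\}$ and set
$$
	f_i(w)=w^T\bar x_i-t_i-\eta^i,\quad i=1,\dots,m.
$$
The indexes $i=m+1,\dots,n$ enumerate the pairs $(j,l)\in\{1,\dots,D\}\times\{1,\dots,L\}$ and define the \emph{walls}
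$$
	f_i(w)=w_j+R+l-\eta^i,\quad y_i=1 .
$$
The walls do not depend on the data and are positive on $[-R,R]^D$.

\begin{lemma}\label{lem:simple}
For all data sets and thresholds, the arrangement $f_1,\dots,f_n$ is simple and has a vertex.
\end{lemma}
\begin{proof}
One wall for each coordinate gives a vertex. Assume that some functions with dependent gradients have a common zero, and take a minimal such set $I$. Its gradients satisfy a relation with nonzero integer coefficients $\lambda_i$ that are minors, so $|\lambda_i|\leq\Delta$. Evaluating $\sum_{i\in I}\lambda_if_i$ at the common zero shows that $\sum_{i\in I}\lambda_i\eta^i$ is an integer. But $\Delta\sum_{k\geq1}\eta^k=1/2$, so the absolute value of this number lies between $\eta^{\min I}/2$ and $1/2$, a contradiction.
\end{proof}

A \emph{cell} is a vector $\sigma\in\{\pm1\}^n$ such that the region $\{w:\sigma_if_i(w)>0 \mbox{ for all } i\}$ is nonempty, and we identify it with this region. There are at most $\sum_{k\leq D}\binom nk\leq(n+1)^D$ cells~\cite{Edelsbrunner87}. Define the cost $c(\sigma)=|\{i:\sigma_i\neq y_i\}|$, and let $\pi_S$ be the law on cells proportional to $\beta^{c(\sigma)}$.

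\begin{proposition}\label{prop:relabel}
Fix the thresholds $t_i$.
\begin{itemize}
\item[(i)] An oracle algorithm draws from a $(3,2\zeta)$-approximation of $\pi_S$ in polynomial time.
\item[(ii)] If $S$ and $S'$ differ only in position $i$, the laws of $\sigma_{-i}=(\sigma_j)_{j\neq i}$ under $\pi_S$ and $\pi_{S'}$ are within a factor $9$.
\item[(iii)] For all $h\in\HH$ and $k\geq0$, $\pi_S\big(c(\sigma)>m\err_S(h)+k\big)\leq(n+1)^De^{-k/D}$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We use the classical correspondence between a cell and its lowest vertex. For a vertex $v$, let $(u_i)_{i\in I(v)}$ be the basis dual to the gradients of the functions vanishing at $v$. There are $2^D$ cells $\sigma$ adjacent to $v$, one for each choice of signs on $I(v)$. The closure of such a cell is contained in the cone with apex $v$ generated by the vectors $\sigma_iu_i$, and coincides with it near $v$. Hence, $v$ is the lexicographic minimum of this closure if and only if all $\sigma_iu_i$ are lexicographically positive. This selects exactly one cell $\sigma(v)$, computable in polynomial time, and the map $v\mapsto\sigma(v)$ is injective. Let $\C$ be its image.

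A cell of cost less than $L$ lies on the positive side of some wall for every coordinate. Its closure is then a polyhedron on which all coordinates are bounded below. So it has a lexicographic minimum, which is an extreme point and thus a vertex, and the cell belongs to $\C$. Since any cell meeting $[-R,R]^D$ has cost at most $m$, \eqref{eq:L} gives $\pi_S(\C)\geq1-\zeta$.

Apply Theorem~\ref{thm:sampling} with $g_i=y_if_i$ and $\xi=1$, and output $\sigma(v)$. We have $c(v)\leq c(\sigma(v))\leq c(v)+D$ and $\beta^D\geq1/4$. Therefore, the output law is at distance at most $\zeta$ from a law $P$ that is within a factor $4e\leq e^3$ of $\pi_S(\cdot\mid\C)$. The sum of $\pi_S(\C)P$ and of the restriction of $\pi_S$ to the complement of $\C$ is a law within a factor $e^3$ of $\pi_S$, at distance at most $\zeta$ from $P$.

(ii) Removing $f_i$ yields the same arrangement for $S$ and $S'$. Let $\pi^-$ be the corresponding law on its cells. Each of these cells extends to one or two cells of the full arrangement, whose total weight is $\beta$, $1$ or $1+\beta$ times its own. So both laws of $\sigma_{-i}$ are within a factor $(1+\beta)/\beta\leq3$ of $\pi^-$.

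(iii) The system $h(x)\,w^T\bar x\geq1$, $x\in\X$, is feasible. By Lemma~\ref{lem:lp}(b), it has a solution $w^\circ$ with $\|w^\circ\|_\infty\leq\Delta$. At $(G+1)w^\circ$, all walls are positive and $h(x_i)f_i>0$ for all $i\leq m$. Thus, some cell has cost $m\err_S(h)$, and every cell whose cost exceeds this by more than $k$ has probability at most $\beta^k\leq e^{-k/D}$.
\end{proof}

\subsection{Solving the relabeled system}

Given a cell $\sigma$, let $e(w)=|\{i\leq m:\sigma_if_i(w)<0\}|$ and, for integers $k\geq0$,
$$
	P_k=\{w\in[-R,R]^D: e(w)\leq k\},\qquad K_k=\conv(P_k)+[-\rho,\rho]^D .
$$
The inequalities $\sigma_if_i\geq0$, $i\leq m$, are feasible and have constant terms bounded by $G+1$. So $P_0\neq\emptyset$ by Lemma~\ref{lem:lp}(b). The sets $K_k$ increase up to $K_m=[-R-\rho,R+\rho]^D$. Let $q(w)=\min\{k:w\in K_k\}$. We define $\mu_{S,\sigma}$ as the law of a point drawn in $K_m$ with a density proportional to $2^{-q(w)}$ and then rounded down to $\Lambda$.

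\begin{proposition}\label{prop:solve}
Fix the thresholds $t_i$.
\begin{itemize}
\item[(i)] An oracle algorithm draws from a $(2,\zeta)$-approximation of $\mu_{S,\sigma}$ in polynomial time.
\item[(ii)] If $S$ and $S'$ differ only in position $i$ and $\sigma,\sigma'$ are cells of their arrangements with $\sigma_{-i}=\sigma'_{-i}$, then $\mu_{S,\sigma}$ and $\mu_{S',\sigma'}$ are within a factor $4$.
\item[(iii)] For any integer $k\geq0$, with probability at least $1-M2^{-k}$ over $w\sim\mu_{S,\sigma}$, there is $u\in\R^D$ with $\|w-u\|_\infty\leq2\rho$ and $e(u)\leq(D+1)k$.
\end{itemize}
\end{proposition}

The proof uses two published results. First, if linear functions can be maximized in polynomial time over a rational polytope with vertices of polynomial size, then membership in it can be tested in polynomial time~\cite{GLS88}. Second, consider a convex body of $\R^D$ given by a membership test, an inner ball of radius $r$ and an outer ball of radius $r'$. In time polynomial in $D$, $\log(r'/r)$ and $\log(1/\zeta')$, one can estimate its volume within a factor $2$ with probability $1-\zeta'$, and sample from it up to total variation distance $\zeta'$ from the uniform law~\cite{DFK91,LV06}. We only need the sample after rounding; see~\cite{HKMN23} for implementations in finite precision.

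\begin{proof}
(i) Let $a\in\Q^D$. We can decide whether some $w\in P_k$ satisfies $a^Tw\geq\theta$, and find one, by Proposition~\ref{prop:maxfs}. For this, we give weight $m+1$ to this inequality and to those of $[-R,R]^D$, and weight $1$ to the inequalities $\sigma_if_i\geq0$, $i\leq m$. The set $P_k$ is a finite union of polytopes with vertices of polynomial size, so distinct values of $a^Tw$ at these vertices are separated by a known gap of polynomial size. Bisection on $\theta$ yields a point of $P_k$ whose value is closer to the maximum than this gap. Linear programming over $[-R,R]^D$ and the inequalities $\sigma_if_i\geq0$ satisfied by this point then gives an exact maximizer. Thus, we can optimize over $K_k$ and test membership in it. Moreover, $K_k$ is contained in $K_m$ and contains the ball of radius $\rho$ around any point of $P_0$.

We have $2^{-q}=\sum_{k=0}^mb_k\mathbf 1_{K_k}$, with $b_k=2^{-k-1}$ for $k<m$ and $b_m=2^{-m}$. Estimate all the volumes, with a total failure probability of at most $\zeta/2$. Choose $k$ with a probability proportional to $b_k$ times the estimate of $\vol(K_k)$, sample from $K_k$ up to distance $\zeta/2$, and round. With correct estimates and an exactly uniform sample, the result is within a factor $4\leq e^2$ of $\mu_{S,\sigma}$.

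(ii) The two functions $e$ and $e'$ differ by at most $1$. Hence, $K_k\subseteq K'_{k+1}$ and $K'_k\subseteq K_{k+1}$, so that $|q-q'|\leq1$.

(iii) Before rounding, $q>k$ has probability at most $2^{-k}\vol(K_m)/\vol(K_0)\leq M2^{-k}$. Otherwise, the rounded point is at distance at most $2\rho$ from some $u\in\conv(P_k)$ in the maximum norm. By Carath\'eodory's theorem, $u$ is a convex combination of $D+1$ points of $P_k$. Any inequality violated by $u$ is violated by one of them.
\end{proof}

\subsection{Privacy and accuracy}

Algorithm~\ref{alg:learner} chains the two steps and finally selects a single threshold. We write $h_{w,t}(x)=\sign(w^T\bar x-t)$, which belongs to $\HH$.

\begin{algorithm}
\caption{Agnostic learner with a constant privacy parameter\label{alg:learner}}
\begin{algorithmic}[1]
\REQUIRE A data set $S=((x_i,y_i))_{i=1}^m$.
\STATE Draw $t_1,\dots,t_m$ and build $f_1,\dots,f_n$.
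\STATE Draw a cell $\sigma$ by Proposition~\ref{prop:relabel}(i).
\STATE Draw $w\in\Lambda$ by Proposition~\ref{prop:solve}(i).
\STATE With probability $\delta/6$, replace $w$ by a uniform element of $\Lambda$.
\STATE Draw $t\in\{1,\dots,G\}$ with a probability proportional to $2^{-m\err_S(h_{w,t})}$.
\RETURN $h_{w,t}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:privacy}
Algorithm~\ref{alg:learner} is $\kappa$-private with $\kappa=17$.
\end{proposition}
\begin{proof}
The thresholds do not depend on the data, so we can fix them. Let $S$ and $S'$ differ in position $i$, and assume first that Steps 2 and 3 draw exactly from $\pi_S$ and $\mu_{S,\sigma}$. By Proposition~\ref{prop:relabel}(ii), the two laws of $\sigma_{-i}$ are within a factor $9$. Given $\sigma_{-i}$, the two laws of $w$ are mixtures over $\sigma_i$, and by Proposition~\ref{prop:solve}(ii) every component of one is within a factor $4$ of every component of the other. So the two laws of $w$ are within a factor $36$.

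On every data set, the actual law of $(\sigma,w)$ after Step 3 is at distance at most $3\zeta$ from a law within a factor $e^5$ of the exact one. The marginals in $w$ of these intermediate laws define a $(10+\ln36)$-private algorithm. By Lemma~\ref{lem:mix} and the choice of $\zeta$, the vector $w$ is $(12+\ln36)$-private after Step 4. For a fixed $w$, Step 5 is $(\ln4)$-private, and $12+\ln144<17$.
\end{proof}

\begin{proposition}\label{prop:accuracy}
There is an absolute constant $C$ such that Algorithm~\ref{alg:learner} meets the accuracy requirement of Problem~\ref{pb:learn} with
$$
	m=\left\lceil C\left(\frac{d^3}{\alpha}\ln\frac{2dX}{\alpha\delta}+\frac{d+\ln(1/\delta)}{\alpha^2}\right)\right\rceil .
$$
\end{proposition}
\begin{proof}
Let $h^*$ minimize $\err$ over $\HH$, set $\delta'=\delta/(12e^5)$ and
$$
	k_1=D^2\ln(n+1)+D\ln(1/\delta'),\quad k_2=\lceil\log_2(M/\delta')\rceil,\quad k_3=\log_2(6G/\delta).
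$$
We have $\log M=O(d^2\log(2dX/\alpha))$, and $\ln(n+1)=O(\ln m)$ by~\eqref{eq:L}. Thus, for a large enough $C$, both $k_1+(D+1)k_2$ and $k_3$ are at most $\alpha m/8$.

The triples $(x_i,y_i,t_i)$ are independent copies of $(x,y,t)$, where $t$ is uniform and independent of $(x,y)$. The events $\{h(x)\neq y\}$, $h\in\HH$, and $\{y(u^T\bar x-t)<-1\}$, $u\in\R^D$, form two families of VC dimension $O(d)$, the second one consisting of halfspaces in the variables $(y\bar x,yt)$. By the uniform convergence theorem~\cite[Theorem~6.8]{SB14}, $O((d+\ln(1/\delta))/\alpha^2)$ examples ensure that, with probability at least $1-\delta/6$, the frequencies of all these events are within $\alpha/8$ of their probabilities. Assume that this holds.

By Propositions~\ref{prop:relabel}(iii) and~\ref{prop:solve}(iii), except with probability $2e^5\delta'+3\zeta+\delta/6\leq\delta/2$, after Step 4 we have $c(\sigma)\leq m\err_S(h^*)+k_1$, and there is $u$ with $\|w-u\|_\infty\leq2\rho$ and $e(u)\leq(D+1)k_2$. If $y_i(u^T\bar x_i-t_i)<-1$, then $y_if_i(u)<0$, so $\sigma_i\neq y_i$ or $\sigma_if_i(u)<0$. Therefore,
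$$
	\Pr\big(y(u^T\bar x-t)<-1\big)\leq\frac{c(\sigma)+e(u)}{m}+\frac\alpha8\leq\err(h^*)+\frac{3\alpha}8 .
$$
For $x\in\X$, we have $|(w-u)^T\bar x|\leq2\rho DX=1$. So $h_{w,t}(x)\neq y$ implies that $y(u^T\bar x-t)<-1$ or $|u^T\bar x-t|\leq1$. For each $x$, the latter holds for at most three values of $t$, which gives
$$
	\min_{t}\err(h_{w,t})\leq\frac1G\sum_{t=1}^G\err(h_{w,t})\leq\err(h^*)+\frac{3\alpha}8+\frac3G\leq\err(h^*)+\frac\alpha2 .
$$
Except with probability $G2^{-k_3}=\delta/6$, Step 5 selects a threshold whose empirical error is within $k_3/m\leq\alpha/8$ of the best one. Its true error is then at most $\err(h^*)+7\alpha/8$. The failure probabilities add up to at most $5\delta/6$.
\end{proof}

It remains to reduce the privacy parameter by subsampling~\cite{KLNRS11}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $m$ from Proposition~\ref{prop:accuracy}, $g=\lceil e^\kappa/\varepsilon\rceil$ and $N=gm$. Split the data into $m$ consecutive groups of $g$ examples, pick one example uniformly in each group and run Algorithm~\ref{alg:learner}. If the data are independent draws from a distribution, so are the picked examples, and Proposition~\ref{prop:accuracy} gives the accuracy. The running time follows from Propositions~\ref{prop:relabel}(i) and~\ref{prop:solve}(i), since $n$, $\log(1/\zeta)$ and the sizes of the $f_i$ are polynomially bounded.

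For privacy, consider two neighbors and fix the picks in the groups where they agree. On the first data set, the output law is the average $\bar Q$ of $g$ laws $Q_1,\dots,Q_g$. On the second one, one of these is replaced by a law $Q'$. By Proposition~\ref{prop:privacy}, $Q'\leq e^\kappa Q_j$ for all $j$, so $Q'\leq e^\kappa\bar Q$. The new average is thus at most $(1+e^\kappa/g)\bar Q\leq e^\varepsilon\bar Q$. Exchanging the two data sets gives the converse bound.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We showed that i) an ERM oracle for halfspaces can sample from Gibbs distributions on the vertices of an arrangement, and ii) proper agnostic learning of halfspaces under pure differential privacy reduces to ERM in the same dimension, in time polynomial in the dimension and in the number of bits of the data. This settles the question of~\cite{NRW19} for halfspaces. It does not settle it for arbitrary classes, since the proof relies on the geometry of halfspaces and on queries outside the grid. We did not optimize the constants or the running time, both of which are large.

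Two issues remain. The sample size exceeds the lower bound of~\cite{FX15} by a factor $\widetilde O(d)$, which comes from Carath\'eodory's theorem in Proposition~\ref{prop:solve}. Also, as for the basic algorithm of~\cite{NRW19}, privacy is only guaranteed if the oracle is correct, and we do not know how to retain pure privacy with a solver that may fail without notice.

\end{document}
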